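# A Busy-Period Bound for the Moments of Polling Systems under Monotone Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable polling systems with Poisson arrivals, independent service and switchover times, and an arbitrary polling table. The server follows a *monotone* policy. This class contains the binomial-exhaustive and binomial-gated policies, the base-stock and limited policies (which lack the branching property), and mixtures of these across queues. We prove that the moment generating function of the steady-state cycle time never exceeds that of the M/G/1 busy period initiated by one round of switchovers. The two variables have the same mean, and the bound is sharp. For every $p\ge1$, the error of the fluid approximation to the $p$th moment of the cycle is at most $c_p$ times the corresponding error for the busy period, where $c_p$ depends only on $p$ and equals $1$ for $p\le2$. Under finite second moments, we obtain explicit upper and lower bounds on the mean waiting time at an individual limited queue that is visited once per cycle. Finally, under $p$th-moment conditions, we justify the fluid approximation of moments for base-stock policies with large switchover times, uniformly in the base-stock levels.

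## 1. Introduction

In a polling system, one server attends several queues in turn and loses time whenever it moves between them. The mean cycle time is $s/(1-\rho)$, where $s$ is the mean switchover time per cycle and $\rho$ is the load. It does not depend on the order of the visits or on the rule for ending them. Higher moments depend on both. They can be computed for branching-type policies, but very little is known about them for other policies.

Hu, Dong and Perry (2020) proved that, under the binomial-exhaustive policy (BEP), the $p$th moments of queue lengths and busy times are asymptotic to the $p$th powers of their fluid values as the switchover times grow. They proposed the same approximation as a heuristic for other policies, and tested it by simulation for the binomial-gated policy (BGP) and the base-stock policy (BSP). Their proposal raises a question: how large can the error be in a given system, under a policy that cannot be analyzed exactly?

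In this paper we show that, for a large class of policies, the error is controlled by a single solvable system. That system is the M/G/1 queue whose server takes all the switchovers at once and then works until no customer is left.

### 1.1. Background and Related Literature

Exact analysis of polling systems rests mainly on the branching property of Resing (1993). Large-switchover limits for branching-type policies were obtained by van der Mei (1999) and Winands (2011). Meyfroyt et al. (2019) study symmetric systems with many queues, in which the scaled cycle becomes deterministic.

Beyond the branching class, Levy et al. (1990) compare workloads under different policies. Altman et al. (1992) and Fricker and Jaïbi (1994) establish stability and stochastic monotonicity. Boxma and Kelbert (1994) give stochastic bounds for a particular model. Cycle times under different policies have equal means, so the usual stochastic order cannot rank them. To our knowledge, no sharp bound on their variability that is uniform over tables and policies was known.

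For waiting times, the pseudo-conservation law of Boxma and Groenendijk (1987) concerns a weighted sum of the means, and Chang and Sandhu (1992) bound this sum for limited policies. Individual means in asymmetric limited systems are usually treated numerically or by approximations, such as that of Boxma and Meister (1987).

Our starting point is Lemma 4.1 of Hu et al. (2020). There, Chebyshev's covariance inequality is used to move the factors of an infinite-product transform onto one round of switchovers. No such product is available in our setting, so we apply a correlation inequality to the sample paths instead. The tool is association (Harris 1960, Esary et al. 1967), which has long been used to bound other queueing models (Baccelli and Makowski 1989).

### 1.2. Summary of Our Contribution

All results concern stable systems under the monotone policies of Definition 2.2.

**A sharp transform bound.** The cycle time, and every nonnegative linear combination of the switching time, work and service counts in a cycle, has a moment generating function (m.g.f.) bounded by its busy-period counterpart on the whole real line (Theorem 3.1). Only finite means are assumed. A closed-form bound on the variance follows.

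**Moments of every order.** The comparison extends to $p$th moments, up to a factor depending only on $p$ (Theorem 4.1). No exponential moments are needed. The factor does not depend on the number of queues, the table, the policy, the load or the distributions.

**Individual waiting times.** Under second-moment conditions, the pseudo-conservation law holds separately at each non-binomial queue that is visited once per cycle and has a finite mean leftover, up to an explicit error (Theorem 5.1). For a 1-limited queue, this determines the mean waiting time within an explicit relative error that stays bounded as the queue approaches saturation.

**Fluid approximations.** Under Assumption 1, we find the worst-case leading error of the fluid approximation for the moments of the cycle. We also prove the heuristic of Hu et al. for BSP, with a rate (Theorem 6.1).

### 1.3. Notation

Vectors and sequences are ordered coordinatewise. We write $\mathbf z^{\mathbf x}:=\prod_k z_k^{x_k}$, $x\wedge y:=\min\{x,y\}$, $x^+:=\max\{x,0\}$ and $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. We write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. The symbol $c_p$ denotes a finite constant that depends only on $p$ and may change between occurrences.

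A family of random variables is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. Nondecreasing functions of independent variables are associated (Esary et al. 1967). For nonnegative functions of an associated family that are all nondecreasing, or all nonincreasing, the mean of the product is at least the product of the means.

### 1.4. Organization

Section 2 defines the model. Section 3 proves the transform bound, and Section 4 treats higher moments. Section 5 concerns waiting times, Section 6 concerns large switchover times, and Section 7 concludes.

## 2. The Model

There are $K$ queues with infinite buffers. Queue $k$ has Poisson arrivals of rate $\lambda_k>0$ and i.i.d. positive service times distributed as $S_k$, with mean $1/\mu_k$. The server repeats a table of $I$ stages. At stage $i$ it visits queue $\kappa(i)$ and then incurs a switchover time distributed as $V_i\ge0$, with finite mean $s_i$. All these primitives are independent, and service is non-preemptive. Put
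$$V:=\sum_iV_i,\quad s:=\mathbb EV,\quad \rho_k:=\frac{\lambda_k}{\mu_k},\quad \rho:=\sum_k\rho_k,\quad \delta:=1-\rho,\quad m:=\frac s\delta,\quad \nu_p:=\sum_k\lambda_k\mathbb ES_k^p .$$
We assume that $s>0$ and $\rho<1$.

Suppose that the server finds $x$ customers at a queue, and that $a_j$ customers join this queue during the $j$th service of the visit. It suffices to consider sequences $\mathbf a$ with $\sum_{j\le n}(a_j-1)\to-\infty$. A *rule* specifies the number $N(x,\mathbf a)$ of customers served. It must stop when the queue is empty, and whether $N=n$ must be determined by $x,a_1,\dots,a_n$. The number left behind is
$$R(x,\mathbf a):=x+\sum_{j\le N(x,\mathbf a)}(a_j-1).$$

**Definition 2.1 (monotone rule).** A rule is monotone if both $N$ and $R$ are nondecreasing in $(x,\mathbf a)$.

**Example 2.1.** Let $g:\mathbb Z_+\to\mathbb Z_+$ satisfy $g(x)\le x$, with $g(x)$ and $d(x):=x-g(x)$ both nondecreasing.

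(a) The rule $N=d(x)$ is monotone, since $R=g(x)+\sum_{j\le d(x)}a_j$. This covers gated and gated-limited service.

(b) Serve until the queue length equals $g(x)$ or $\ell\le\infty$ customers have been served. Consider the walk with steps $a_j-1$, started at $d(x)$ and absorbed at $0$. Then $N$ is the minimum of $\ell$ and the absorption time, and $R-g(x)$ is the position at time $\ell$. Both are nondecreasing in $(x,\mathbf a)$. This covers exhaustive service, decrementing service, **$\ell$-limited** service ($g=0$), and **base-stock** service with level $L$ ($g(x)=x\wedge L$ and $\ell=\infty$).

In a *binomial visit* with ratio $r$, each customer present at the polling epoch is selected independently with probability $r$. Under BGP, the server serves the selected customers. Under BEP, it also serves everyone who joins that queue during the visit. We call a queue *binomial* if all its visits are binomial, with ratios that are not all zero.

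**Definition 2.2 (monotone policy).** A policy is monotone if each queue is either binomial or is served by a monotone rule at each of its stages. The rules and ratios may vary with the stage.

A *cycle* is one pass through the table, starting at a fixed polling or departure epoch. All results hold for every choice of this epoch. Let $Q^{(n)}$ be the vector of queue lengths at the end of cycle $n$.

**Stability.** We call the system *stable* if the Markov chain $(Q^{(n)})$ has a stationary distribution $\pi$. See Fricker and Jaïbi (1994) for criteria. **Throughout, the system is stable and the policy is monotone.** In a stationary cycle, $C$ denotes the length, $T_k$ the time spent serving queue $k$, and $N_k$ the number served there. We write $A_i$ and $B_i$ for the polling epoch and busy time of stage $i$. The following facts are standard.

**Lemma 2.1.** *The distribution $\pi$ is unique. Its support lies in every nonempty closed set of states, and contains a state $\mathbf x^0$ in which all binomial queues are empty. Started from $\mathbf x^0$, the chain converges to $\pi$ in total variation. Moreover, $\mathbb EC=m$, $\mathbb ET_k=\rho_km$ and $\mathbb EN_k=\lambda_km$.*

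*Proof.* During a switchover of positive mean, every vector of arrival counts has positive probability. Hence the one-step distributions from any two states share an atom. This excludes disjoint closed sets and periodicity. The support of $\pi$ is therefore one aperiodic positive recurrent class, contained in every nonempty closed set. With positive probability, a cycle has no arrivals and every binomial visit with a positive ratio selects everyone. This gives $\mathbf x^0$.

The quantity $\sum_kQ_k(t)/\mu_k+\delta t$ has mean increment $0$ over a service and $s_i$ over switchover $i$. By optional stopping, the first $n$ cycles from $\mathbf x^0$ have total mean length at most $nm+O(1)$. Fatou's lemma gives $\mathbb EC\le m$.

By Wald's identity, a stationary cycle has on average $\lambda_k\mathbb EC$ class-$k$ arrivals, and $\mathbb ET_k=\mathbb EN_k/\mu_k$. The change of $Q_k$ over the cycle is thus an integrable difference of two identically distributed variables, so it has mean zero. Hence $\mathbb EN_k=\lambda_k\mathbb EC$ and $\mathbb EC=s+\rho\,\mathbb EC$. ∎

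## 3. Moment Generating Function of the Steady-State Cycle

Consider a reference system with the same arrivals and service times. It starts empty, its server is absent for a time $V$, and the server then works without switchovers until all queues are empty. Let $C^*$ be the total duration, including $V$. Let $T_k^*$ and $N_k^*$ be the class-$k$ work and number served. For nonnegative coefficients $\alpha_0,\alpha_k,\beta_k$, define the *cycle reward* and its counterpart by
$$Y:=\alpha_0V+\sum_k(\alpha_kT_k+\beta_kN_k),\qquad Y^*:=\alpha_0V+\sum_k(\alpha_kT_k^*+\beta_kN_k^*).$$
In $Y$, the variable $V$ is the total switchover time of the cycle. In particular, $C$ is a cycle reward.

**Theorem 3.1.** *For every table, every stable monotone policy and every cycle reward, $\mathbb EY=\mathbb EY^*$ and*
$$\mathbb Ee^{\theta Y}\le\mathbb Ee^{\theta Y^*}\qquad\text{for all }\theta\in\mathbb R. \tag{3.1}$$
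*Furthermore, if $y\ge0$ and $\theta:=y-\sum_k\lambda_k(\mathbb Ee^{yS_k}-1)\ge0$, then*
$$\mathbb Ee^{\theta C}\le\mathbb Ee^{yV}. \tag{3.2}$$

The proof uses two lemmas, which are proved in Section 3.1. The *record* of $n$ consecutive cycles consists of:

- all switchover times, busy times and numbers served;
- for each non-binomial queue, its length at every polling and departure epoch, and its number of arrivals in every visit and switchover;
- the whole queue-length vector at the end of the last cycle.

**Lemma 3.1.** *The record of $n$ cycles is associated, both from the initial state $\mathbf x^0$ and in steady state. If service or switchover times are truncated from above at positive levels, then the system remains stable and its stationary cycle time becomes stochastically smaller.*

**Lemma 3.2.** *Let $\theta\in\mathbb R$, $\mathbf z\in(0,\infty)^K$ and $\gamma:=\sum_k\lambda_k(z_k-1)$ satisfy*
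$$z_k=\mathbb Ee^{\theta\beta_k+(\theta\alpha_k+\gamma)S_k}\ \text{ for all }k,\qquad \varphi:=\mathbb Ee^{(\theta\alpha_0+\gamma)V}<\infty. \tag{3.3}$$
*Let $Y_j$ be the reward of cycle $j$. Then, from any initial state $\mathbf x$,*
$$\mathbb E\big[e^{\theta(Y_1+\dots+Y_n)}\mathbf z^{Q^{(n)}}\big]\le\mathbf z^{\mathbf x}\varphi^n.$$

*Proof of Theorem 3.1.* Wald's identity gives $\mathbb EC^*=m$, $\mathbb ET_k^*=\rho_km$ and $\mathbb EN_k^*=\lambda_km$. So the means agree, by Lemma 2.1.

Let $z_k$ be the m.g.f. at $\theta$ of the reward in an ordinary busy period of the reference system that is initiated by one class-$k$ customer. Decompose this busy period according to the arrivals during the first service, and decompose $Y^*$ according to the arrivals during $V$. This gives the equations for $z_k$ in (3.3), together with $\varphi=\mathbb Ee^{\theta Y^*}$. We may assume that $\varphi<\infty$. Every $z_k$ is then finite, because $\mathbb P(V>0)>0$.

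If $\theta\ge0$, then $\mathbf z\ge\mathbf 1$, and $e^{\theta Y_1},\dots,e^{\theta Y_n},\mathbf z^{Q^{(n)}}$ are nondecreasing functions of the record. If $\theta\le0$, then $\mathbf z\le\mathbf 1$, and they are all nonincreasing. Starting from $\mathbf x^0$, the two lemmas give
$$\mathbb E\big[\mathbf z^{Q^{(n)}}\big]\prod_{j=1}^n\mathbb Ee^{\theta Y_j}\le\mathbf z^{\mathbf x^0}\varphi^n .$$
By Lemma 2.1 and Fatou's lemma, $\liminf_n\mathbb E\mathbf z^{Q^{(n)}}>0$ and $\liminf_j\mathbb Ee^{\theta Y_j}\ge\mathbb Ee^{\theta Y}$. Taking $n$th roots and letting $n\to\infty$ proves (3.1).

For (3.2), take $Y=C$ and $z_k:=\mathbb Ee^{yS_k}\ge1$. Then $\theta+\gamma=y$, so the same argument applies with $\varphi=\mathbb Ee^{yV}$. ∎

Suppose now that the service and switchover times have finite second moments. Let $J(t)$ be the work arriving in $[0,t]$. Since $C^*=V+J(C^*)$,
$$\delta(C^*-m)=(V-s)+\big(J(C^*)-\rho C^*\big). \tag{3.4}$$
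Also, $N_k^*$ is the number of class-$k$ arrivals by time $C^*$. The compensated arrival count and the compensated work have variance rates $\lambda_k$ and $\nu_2$, and covariance rate $\rho_k$. Wald's second identity therefore gives
$$\sigma^2:=\operatorname{Var}C^*=\frac{\operatorname{Var}V+m\nu_2}{\delta^2},\qquad \sigma_k^2:=\operatorname{Var}N_k^*=\lambda_km\Big(1+\frac{2\rho_k}\delta\Big)+\lambda_k^2\sigma^2. \tag{3.5}$$

**Corollary 3.1.** *(i) For $1\le p\le2$, $\mathbb EY^p\le\mathbb E(Y^*)^p$. In particular, under finite second moments,*
$$\operatorname{Var}C\le\sigma^2,\qquad \operatorname{Var}N_k\le\sigma_k^2 .$$
*(ii) If $Z$ and $Y-Z$ are integrable nondecreasing functions of the record, then $Z-\mathbb EZ\le_{cx}Y-\mathbb EY$. In particular, $B_i-\mathbb EB_i\le_{cx}C-m$.*

*Proof.* (i) By Theorem 3.1, $\mathbb Ef_t(Y)\le\mathbb Ef_t(Y^*)$ for $f_t(x):=e^{-tx}-1+tx$ and $t>0$. For $1<p<2$, the function $x^p$ is a positive multiple of $\int_0^\infty f_t(x)t^{-p-1}dt$. For $p=2$, use $2f_t(x)/t^2\uparrow x^2$ as $t\downarrow0$.

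(ii) Put $D:=Y-Z$. For every $w$,
$$(Y-\mathbb EY-w)^+\ge(Z-\mathbb EZ-w)^++\mathbf 1\{Z-\mathbb EZ>w\}(D-\mathbb ED).$$
The last term has nonnegative mean, by association. For variables with equal means, the resulting inequalities characterize the convex order. ∎

**Example 3.1 (sharpness).** For one queue served exhaustively, with cycles starting at departure epochs, $Y$ has the distribution of $Y^*$.

The bound on $C$ is also sharp for any given arrival rates and distributions of $S_1,\dots,S_K$ and $V$. Let a cycle consist of one switchover $V$, followed by $n$ rounds of exhaustive visits to all queues with zero switchovers. This system is stable, since $\rho<1$. By the construction in Section 3.1, its stationary cycle stochastically dominates the cycle from the empty state, and the latter increases to $C^*$ as $n\to\infty$. Since $\mathbb EC=\mathbb EC^*$, it follows that $C$ converges in distribution to $C^*$.

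**Example 3.2 (stochastic monotonicity is not enough).** Take one queue and $V\equiv s$. At each visit, serve exhaustively with probability $\epsilon$, and otherwise serve nobody. The numbers served and left behind are stochastically increasing in the number found. However, $\mathbb EC=m$ and $\mathbb P(C>s)\le\epsilon$, so $\mathbb E(C-s)^2\ge(m-s)^2/\epsilon$. No uniform variance bound holds for such randomized policies.

### 3.1. Proofs of the Auxiliary Results in the Proof of Theorem 3.1

*Proof of Lemma 3.1.* We construct the record as a nondecreasing function of independent variables. These are the switchover times, a fresh sequence of service times for each visit, and uniform variables. Write $\Pi(w)$ for the quantile of the Poisson distribution with mean $w$, evaluated at a fresh uniform variable. It is nondecreasing in both $w$ and that variable.

We maintain a vector $\boldsymbol\xi$, initially $\mathbf x^0$. For a non-binomial queue, $\xi_k$ is the queue length. For a binomial queue, $\xi_k$ is the conditional mean of the queue length. This distinction is needed because the numbers of selected and unselected customers are negatively correlated given the queue length.

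At a visit to queue $k$ with service times $S_{k,1},S_{k,2},\dots$, put $a_j:=\Pi(\lambda_kS_{k,j})$. The busy time is $B:=\sum_{j\le N}S_{k,j}$, where $N$ is defined as follows.

- Under a monotone rule, $N:=N(\xi_k,\mathbf a)$, and $\xi_k$ becomes $R(\xi_k,\mathbf a)$.
- Under BEP, $N$ is the first $n\ge0$ with $\sum_{j\le n}(a_j-1)=-\Pi(r\xi_k)$, and $\xi_k$ becomes $(1-r)\xi_k$.
- Under BGP, $N:=\Pi(r\xi_k)$, and $\xi_k$ becomes $(1-r)\xi_k+\lambda_kB$.

Every other coordinate $\xi_l$ increases by $\lambda_lB$ if queue $l$ is binomial, and by $\Pi(\lambda_lB)$ otherwise. A switchover updates all coordinates in the same way, with $V_i$ in place of $B$. At the end of cycle $n$, we set $Q_k^{(n)}:=\Pi(\xi_k)$ for each binomial queue.

To see that this record has the right distribution, we claim that in the actual system the binomial queue lengths are independent Poisson variables with means $\xi_k$, conditionally on the variables recorded so far. This holds initially, since those queues are empty. Selection splits a Poisson queue into two independent Poisson parts, and the visit depends only on the selected part. Apart from arrivals served in the same BEP visit, new arrivals to a binomial queue do not affect the length of the current visit or switchover. Given that length, they are therefore independent and Poisson. The claim follows by induction.

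Every step is nondecreasing in $\boldsymbol\xi$ and in the primitives. The construction is defined on the set where all the walks $\sum_j(a_j-1)$ tend to $-\infty$. This is a decreasing set of probability one, so a bounded nondecreasing function on it extends to the whole space by assigning its supremum elsewhere. The record is thus associated. By Lemma 2.1, association passes to the steady state.

Finally, truncating service and switchover times lowers every variable in this construction. The distributions of $Q^{(n)}$ in the truncated system are therefore tight, and a limit point of their Cesàro averages is stationary. Averaging the inequalities between cycle times along the same subsequence gives the stochastic order. ∎

*Proof of Lemma 3.2.* Observe $e^{\theta\,(\text{accumulated reward})}\mathbf z^{Q}$ at the ends of services and switchovers. Condition on the past and on the choice of the next activity. A class-$k$ service multiplies this quantity by a factor with mean
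$$z_k^{-1}\,\mathbb Ee^{\theta\beta_k+(\theta\alpha_k+\gamma)S_k}=1.$$
Switchover $i$ multiplies it by a factor with mean $\varphi_i:=\mathbb Ee^{(\theta\alpha_0+\gamma)V_i}$, and $\prod_i\varphi_i=\varphi$. Dividing by $\varphi_i$ after each switchover $i$ gives a nonnegative martingale. Optional stopping at the end of cycle $n$ proves the lemma. ∎

## 4. Moments of Higher Order

An ordering of m.g.f.'s does not by itself order moments beyond the second. Moreover, (3.1) gives no information for $\theta>0$ when the primitives have heavy tails. We therefore apply Theorem 3.1 to truncated systems, in the spirit of Fuk and Nagaev (1971). The mean effect of truncation is known exactly, because the mean cycle time does not depend on the policy. Put
$$v:=\delta^2\sigma^2=\operatorname{Var}V+m\nu_2,\qquad w_p:=\sum_i\mathbb E|V_i-s_i|^p+m\nu_p,\qquad \zeta:=\max\{\sqrt v,\ \nu_2/\delta\}.$$

**Theorem 4.1.** *(i) Let $p>2$, and suppose that all service and switchover times have finite $p$th moments. Then*
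$$\mathbb E\big[((C-m)^+)^p\big]\le\frac{(2p+2)^{p-1}}{\delta^p}\Big(w_p+\frac{2p(p-1)}{p-2}\,v\zeta^{p-2}\Big)\le c_p\,\mathbb E|C^*-m|^p. \tag{4.1}$$
*(ii) For every $p\ge1$,*
$$0\le\mathbb EC^p-m^p\le c_p\big(\mathbb E(C^*)^p-m^p\big), \tag{4.2}$$
*and one may take $c_p=1$ when $p\le2$.*

By Corollary 3.1(ii), the bounds in (4.1) also hold for $\mathbb E[((B_i-\mathbb EB_i)^+)^p]$.

*Proof of (i).* Fix $t>0$. Replace $S_k$ by $S_k\wedge t$ and $V_i$ by $V_i\wedge(s_i+t)$, and mark the quantities of this system with a prime. By Lemma 3.1, we can couple the two stationary cycles so that $C'\le C$. Since $\delta'm'=s'$ and $m'\le m$,
$$\delta\,\mathbb E(C-C')=s-s'+(\delta'-\delta)m'\le H(t), \tag{4.3}$$
where
$$H(t):=\sum_i\mathbb E(V_i-s_i-t)^++m\sum_k\lambda_k\mathbb E(S_k-t)^+ .$$

Let $y:=t^{-1}\log(1+t/\zeta)$, so that $1/(\zeta+t)\le y\le1/\zeta$. The function $(e^x-1-x)/x^2$ is increasing on $\mathbb R$, and $e^x-1-x\le x(e^x-1)/2$ for $x\ge0$. Hence
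$$e^{yu}-1-yu\le\frac{yu^2}{2\zeta}\qquad\text{for all }u\le t.$$
Applying this with $u=S_k'$ and with $u=V_i'-s_i$ gives
$$\psi:=\sum_k\lambda_k\mathbb E\big[e^{yS_k'}-1-yS_k'\big]\le\frac{y\nu_2}{2\zeta}\le\frac{\delta y}2,\qquad \mathbb Ee^{yV'}\le\exp\Big(ys'+\frac{y\operatorname{Var}V}{2\zeta}\Big).$$
So (3.2) applies to the truncated system with $\theta:=\delta'y-\psi\ge\delta y/2$. As $\theta m'=ys'-\psi m'$, we obtain
$$\mathbb Ee^{\theta(C'-m')}\le\exp\Big(\frac{yv}{2\zeta}\Big)\le\exp\Big(\frac v{2\zeta^2}\Big)\le1+\frac v{\zeta^2}. \tag{4.4}$$

The function $f(x):=e^{\theta x}-1-\theta x$ is nonnegative and convex, so $f(x)\ge\theta(e^{\theta b}-1)(x-b)^+$ for $b>0$. Choose $b:=(2p+2)t/\delta$. Then
$$\theta(e^{\theta b}-1)\ge\frac{\delta}{2(\zeta+t)}\Big[\Big(1+\frac t\zeta\Big)^{p+1}-1\Big]\ge\frac{\delta t}{2\zeta^2}\Big(1+\frac t\zeta\Big)^{p-1}.$$
By (4.4), $\mathbb Ef(C'-m')\le v/\zeta^2$. Also, $(C-m-b)^+\le(C-C')+(C'-m'-b)^+$. Together with (4.3), these facts yield
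$$\mathbb E\big(\delta(C-m)-(2p+2)t\big)^+\le H(t)+\frac{2v}t\Big(1+\frac t\zeta\Big)^{1-p}.$$
Multiply by $p(p-1)t^{p-2}$ and integrate over $t>0$. The first inequality in (4.1) follows from
$$p(p-1)\int_0^\infty t^{p-2}(x-ct)^+dt=\frac{(x^+)^p}{c^{p-1}},\qquad \int_0^\infty u^{p-3}(1+u)^{1-p}du=\frac1{p-2}.$$

For the second inequality, let $Z:=\delta(C^*-m)$. By (3.4), $Z$ is the terminal value of an $L^2$-bounded martingale. Its jumps are the $V_i-s_i$ and the service times of the customers arriving by time $C^*$. The sum of the $p$th absolute powers of these jumps has mean $w_p$, and is at most the quadratic variation raised to the power $p/2$. The Burkholder–Davis–Gundy and Doob inequalities give $w_p\le c_p\mathbb E|Z|^p$.

Jensen's inequality gives $v^{p/2}\le\mathbb E|Z|^p$, and Hölder's inequality gives $v^{p-1}\le(\mathbb E|Z|)^{p-2}\mathbb E|Z|^p$. Since $\mathbb E|Z|\le2s$ and $\nu_2/\delta\le v/s$, we get $v(\nu_2/\delta)^{p-2}\le2^{p-2}\mathbb E|Z|^p$. This bounds $v\zeta^{p-2}$ for either value of $\zeta$.

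*Proof of (ii).* The lower bound is Jensen's inequality, and the case $p\le2$ is Corollary 3.1. Let $p>2$. We may assume that the primitives have finite $p$th moments, since otherwise $\mathbb E(C^*)^p=\infty$.

Put $G(x):=x^p-m^p-pm^{p-1}(x-m)$ for $x\ge0$, and let $\epsilon>0$. Use Taylor's theorem for $x\le(1+\epsilon)m$, and use $G(x)\le x^p$ otherwise. This gives
$$\mathbb EC^p-m^p=\mathbb EG(C)\le\frac{p(p-1)}2\big((1+\epsilon)m\big)^{p-2}\sigma^2+\Big(1+\frac1\epsilon\Big)^p\,\mathbb E\big[((C-m)^+)^p\big]. \tag{4.5}$$
On the other hand,
$$m^{p-2}(x-m)^2+|x-m|^p\le c_pG(x).$$
Indeed, the left side divided by $G(x)$ is a function of $x/m$ that extends continuously to $[0,\infty]$ with finite values. Apply this inequality at $x=C^*$, and combine it with (4.1) and with (4.5) for $\epsilon=1$. ∎

## 5. Mean Waiting Times at Individual Queues

In this section, all service and switchover times have finite second moments. Queue $k$ is visited once per cycle and is served by a monotone rule. The other queues may be visited any number of times. Let $W_k$ be the steady-state waiting time at queue $k$ under first-come-first-served, and let $R_k$ be the number of customers that the server leaves behind there. Define
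$$e_k:=(1-\rho_k)\Big(\frac{\operatorname{Var}V}{2s\delta}+\frac{\nu_2}{2\delta^2}\Big)+\frac{\rho-\rho_k}{\mu_k\delta}.$$
The expression in the large parentheses equals $\sigma^2/(2m)$.

**Theorem 5.1.** *If $\mathbb ER_k<\infty$, then*
$$0\le\mathbb EW_k-\frac{\mathbb ER_k}{\lambda_k}-\frac{(1-\rho_k)m}2\le e_k. \tag{5.1}$$

For cyclic tables, the pseudo-conservation law evaluates the $\rho_k$-weighted sum of the middle expression in (5.1). Theorem 5.1 bounds each term, and the bound stays finite as $\rho_k\to0$.

**Corollary 5.1.** *If queue $k$ is $\ell$-limited and $\lambda_km<\ell$, then*
$$0\le\mathbb EW_k-\frac{(1-\rho_k)m}2\le\frac{(1+\rho_k)m/2+\ell e_k}{\ell-\lambda_km}.$$
*For $\ell=1$, the following sharper bounds hold:*
$$\frac{(1+\rho_k)m/2}{1-\lambda_km}\le\mathbb EW_k\le\frac{(1+\rho_k)m/2+e_k}{1-\lambda_km}. \tag{5.2}$$

The ratio of the two bounds in (5.2) is at most $1+2e_k/m$, however close $\lambda_km$ is to $1$.

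In the proofs, cycles start when the server leaves queue $k$. We write $N$, $R$, $W$, $\lambda$ and $\mu$ without the index $k$, and put $\bar n:=\lambda m$. We need the following lemma, which plays the role of the variance identity behind the bound of Kingman (1962). It is proved in Section 5.1.

**Lemma 5.1.** *If $\mathbb ER<\infty$, then $\mathbb E[NR]<\infty$ and*
$$\operatorname{Var}N+2(1+\rho_k/\delta)\operatorname{Cov}(N,R)\le\sigma_k^2 .$$
*The condition $\mathbb ER<\infty$ holds for an $\ell$-limited queue with $\bar n<\ell$.*

*Proof of Theorem 5.1.* Let $X_0$ be the number of customers found at queue $k$, and let $X_j$ be the number present after the $j$th service. Thus $X_N=R$. By level crossing and PASTA, departing customers see the time-stationary queue length. Little's law then gives
$$\mathbb E\sum_{j=1}^NX_j=\bar n\lambda(\mathbb EW+1/\mu).$$
Summation by parts gives $NR=\sum_{j=1}^NX_j+\sum_{j=1}^N(j-1)(a_j-1)$. Here $a_j$ has mean $\rho_k$ and is independent of $\{N\ge j\}$, and $\mathbb EN^2<\infty$ by Corollary 3.1. Hence
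$$\bar n\lambda(\mathbb EW+1/\mu)=\mathbb E[NR]+\tfrac12(1-\rho_k)\,\mathbb E[N(N-1)]. \tag{5.3}$$
We have $(1+\rho_k/\delta)^{-1}\le1-\rho_k$ and $\operatorname{Var}N\le\sigma_k^2$. So Lemma 5.1 bounds the right side of (5.3) by
$$\bar n\,\mathbb ER+\tfrac12(1-\rho_k)(\sigma_k^2+\bar n^2-\bar n).$$
Substituting (3.5) proves the upper bound.

For the lower bound, we use the classical vacation identity (cf. Fuhrmann and Cooper 1985), which we derive under our integrability assumptions. Let $f(x):=x(x-1)$ and $P_j:=X_{j-1}-1=X_j-a_j$. Then $\mathbb E\sum_{j=1}^NP_j=\bar n\lambda\mathbb EW<\infty$, and
$$f(X_j)-f(X_{j-1})=2P_j(a_j-1)+a_j(a_j-1).$$
So $f(R)-f(X_0)$ is integrable, with mean $-2(1-\rho_k)\bar n\lambda\mathbb EW+\bar n\lambda^2\mathbb ES_k^2$.

Let $R_0$ be the number left behind at the preceding visit, and let $U$ be the time between the two visits. Given $(R_0,U)$, the variable $X_0-R_0$ is Poisson with mean $\lambda U$. Thus $f(X_0)-f(R_0)$ is nonnegative, with mean $2\lambda\mathbb E[R_0U]+\lambda^2\mathbb EU^2$.

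The difference $f(R)-f(R_0)$ has an integrable negative part, and its two terms are identically distributed. Truncating both terms at a level tending to infinity shows that its mean is zero. By association, we conclude that
$$2(1-\rho_k)\bar n\lambda\,\mathbb EW\ge2\lambda\,\mathbb E[R_0U]+\lambda^2\mathbb EU^2\ge2\lambda\,\mathbb ER\,\mathbb EU+\lambda^2(\mathbb EU)^2 .$$
Since $\mathbb EU=(1-\rho_k)m$, this is the lower bound. ∎

*Proof of Corollary 5.1.* By Lemma 5.1, $\mathbb ER<\infty$. Put $D:=\mathbb EW-(1-\rho_k)m/2$. We have $NR=\ell R$ and $\mathbb E[N(N-1)]\ge\bar n(\bar n-1)$, so (5.3) gives
$$\ell\,\mathbb ER/\lambda\le\bar nD+(1+\rho_k)m/2 .$$
Combining this with $0\le D\le\mathbb ER/\lambda+e_k$ proves the first claim. For $\ell=1$, (5.3) reads $\mathbb ER/\lambda=\bar n\,\mathbb EW+\rho_km$. Substituting this in (5.1) gives (5.2). ∎

**Remark 5.1 (many queues).** Let $K\to\infty$ with a cyclic table and i.i.d. switchover times of a fixed distribution. Suppose that $\nu_2$, $1/\delta$ and the mean service times stay bounded. Then $\operatorname{Var}(C/m)=O(1/K)$, and the bounds (5.2) have relative width $O(1/K)$. This gives the deterministic-cycle limit of Meyfroyt et al. (2019), with a rate, for all stable monotone policies and without symmetry.

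### 5.1. Proof of the Auxiliary Result in the Proof of Theorem 5.1

*Proof of Lemma 5.1.* Take $Y=N$ and $\theta=-t<0$, with $\mathbf z$ as in the proof of (3.1). A busy period initiated by a class-$k$ customer contains on average $h:=1+\rho_k/\delta$ class-$k$ customers. Hence $(1-z_k)/t\uparrow h$ as $t\downarrow0$.

Let $Q$ be the state at the end of a stationary cycle, so that $Q_k=R$. Averaging Lemma 3.2 with $n=1$ over $\pi$ gives $\mathbb E[e^{-tN}\mathbf z^Q]\le\mathbb Ee^{-tN_k^*}\,\mathbb E\mathbf z^Q$. By (3.1) and $\mathbf z^Q\le1$,
$$\operatorname{Cov}(e^{-tN},\mathbf z^Q)\le\mathbb Ee^{-tN_k^*}-\mathbb Ee^{-tN}=\tfrac12t^2(\sigma_k^2-\operatorname{Var}N)+o(t^2).$$
Write $\mathbf z^Q=z_k^R\,\Gamma$, where $\Gamma:=\prod_{l\ne k}z_l^{Q_l}$. By association, $\operatorname{Cov}(e^{-tN},\Gamma)\ge0$. Subtracting this covariance gives
$$\operatorname{Cov}\Big(\frac{1-e^{-tN}}t,\ \frac{(1-z_k^R)\Gamma}t\Big)\le\tfrac12(\sigma_k^2-\operatorname{Var}N)+o(1). \tag{5.4}$$
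The two arguments are nonnegative. They converge to $N$ and $hR$, and are bounded by these limits. If $\mathbb ER<\infty$, apply Fatou's lemma to the mean of their product and dominated convergence to their separate means. This proves the inequality.

For an $\ell$-limited queue, $R>0$ implies $N=\ell$. The left side of (5.4) then equals
$$\frac{\mathbb Ee^{-tN}-e^{-t\ell}}t\cdot\mathbb E\Big[\frac{(1-z_k^R)\Gamma}t\Big].$$
Fatou's lemma gives $(\ell-\bar n)h\,\mathbb ER\le\sigma_k^2/2$. ∎

## 6. Asymptotic Approximation of Moments

We now consider a sequence of stable systems under monotone policies, suppressing the index.

**Assumption 1.** The arrival rates and service-time distributions are fixed, and $\nu_p<\infty$ for a given $p\ge2$. Along the sequence, $s\to\infty$, $\operatorname{Var}V=O(s)$ and $\sum_i\mathbb E|V_i-s_i|^p=O(s^{p/2})$.

Deterministic switchover times with $s\to\infty$ satisfy the conditions on the $V_i$. Under Assumption 1, $\sigma^2$ is of exact order $s$. Corollary 3.1 and Theorem 4.1 give
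$$\|(C-m)^+\|_p=O(\sqrt s). \tag{6.1}$$

### 6.1. Asymptotic Moments of the Cycle Time

**Corollary 6.1.** *Under Assumption 1, with tables and policies that may vary along the sequence,*
$$0\le\frac{\mathbb EC^p}{m^p}-1\le(1+o(1))\,\frac{p(p-1)}2\cdot\frac{\operatorname{Var}V+m\nu_2}{s^2}.$$
*The upper bound is asymptotically attained by one exhaustively served queue with deterministic switchovers.*

*Proof.* For $p=2$, use Corollary 3.1. For $p>2$, divide (4.5) by $m^p$. By (6.1), the last term becomes $O(s^{-p/2})=o(1/s)$. Then let $\epsilon\downarrow0$.

In the stated example, $C$ is distributed as $C^*$, which is the value at time $s$ of a subordinator. So $(C^*-m)/\sigma$ is asymptotically standard normal. Fatou's lemma, applied to $G(C^*)/(m^{p-2}\sigma^2)$, gives the matching lower bound. ∎

**Remark 6.1 (growing orders).** Suppose that the switchovers are deterministic and that the service times have m.g.f.'s that are finite near zero. Since $x\le e^{x-1}$, (3.1) gives, for $1\le p=o(s)$,
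$$1\le\frac{\mathbb EC^p}{m^p}\le\mathbb Ee^{p(C^*-m)/m}=\exp\Big((1+o(1))\frac{p^2\sigma^2}{2m^2}\Big).$$
The fluid approximation for the cycle is therefore asymptotically exact for all orders $p=o(\sqrt s)$.

### 6.2. The Fluid Model for BSP

Let $L_i$ be the base-stock level at stage $i$. For $k=\kappa(i)$, let $i^-$ be the preceding stage that visits queue $k$. A *periodic equilibrium* (PE) consists of fluid levels $x_i$ of queue $\kappa(i)$ at its polling epochs, and busy times $b_i$, such that
$$b_i=\frac{(x_i-L_i)^+}{\mu_k-\lambda_k},\qquad x_i=x_{i^-}\wedge L_{i^-}+\lambda_ku_i. \tag{6.2}$$
Here $u_i$ is the sum of the $s_j$ and $b_j$ that lie between visits $i^-$ and $i$. These are the balance equations of Hu et al. (2020), written so that a visit may find less fluid than its level. Let $q_{k,i}$ be the fluid level of queue $k$ at the polling epoch of stage $i$.

A PE exists. Indeed, from the empty state, the fluid levels and cycle lengths increase from cycle to cycle. By workload balance, the cycle lengths then never exceed $m$. So the levels are bounded and converge to a solution of (6.2).

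**Theorem 6.1.** *(i) Suppose that all visits to queue $k$ follow base-stock rules. Start cycles at the end of a visit to queue $k$ with the lowest level. Then, for every stage $i$,*
$$Q_k(A_i)-\mathbb EQ_k(A_i)\le_{cx}N_k-\lambda_km .$$
*In particular, $\operatorname{Var}Q_k(A_i)\le\sigma_k^2$ under finite second moments.*

*(ii) Suppose that Assumption 1 holds, that the table is fixed, and that all visits follow base-stock rules. Then, for any PE and uniformly in the levels,*
$$\|Q_k(A_i)\|_p=q_{k,i}+O(\sqrt s),\qquad \|B_i\|_p=b_i+O(\sqrt s).$$

*Proof of (i).* Let $L$ be the lowest level of queue $k$. The set of states with at least $L$ customers at queue $k$ is closed. By Lemma 2.1, queue $k$ therefore holds exactly $L$ customers at both ends of a stationary cycle. So $N_k-(Q_k(A_i)-L)$ is the number of class-$k$ departures in the cycle before $A_i$, plus the number of class-$k$ arrivals after $A_i$. This is a nonnegative, nondecreasing function of the record, and Corollary 3.1(ii) applies.

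*Proof of (ii).* For a nonnegative variable $Z$,
$$\mathbb EZ\le\|Z\|_p\le\mathbb EZ+\|(Z-\mathbb EZ)^+\|_p .$$
For $Z=B_i$, the last term is $O(\sqrt s)$ by (6.1) and Corollary 3.1(ii). For $Z=Q_k(A_i)$, use the cycle of part (i), in which $N_k$ equals the number of class-$k$ arrivals. The martingale Rosenthal inequality (Burkholder 1973), applied to the stopped compensated Poisson process, gives
$$\mathbb E|N_k-\lambda_kC|^p\le c_p\big(\mathbb E(\lambda_kC)^{p/2}+\lambda_km\big)=O(s^{p/2}).$$
By part (i) and (6.1), the last term is again $O(\sqrt s)$.

It remains to compare the means with the PE. We use the $L^1$ contraction of monotone mass-preserving maps (Crandall and Tartar 1980). Let $X_i:=Q_{\kappa(i)}(A_i)$ and $\hat B_i:=\mathbb E[B_i\mid X_i]$. Then $(X_i,\hat B_i)$ satisfies (6.2), with an error term $\eta_i$ added to the second equation. Variables from the preceding cycle are used where the table wraps around.

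The error $\eta_i$ consists of a compensated arrival count, and $\lambda_k$ times the intervening deviations $V_j-s_j$ and $B_j-\hat B_j$. Each $B_j-\hat B_j$ is a sum of $(X_j-L_j)^+$ centered M/G/1 busy periods, and $\mathbb E(X_j-L_j)^+=O(s)$. Each of these terms has second moment $O(s)$, so $\mathbb E|\eta_i|=O(\sqrt s)$, uniformly in the levels.

Put $\Delta_i:=\mathbb E|\hat B_i-b_i|$. The identity $|X\wedge L-x\wedge L|=|X-x|-|(X-L)^+-(x-L)^+|$ gives
$$\mathbb E|X_i-x_i|\le\mathbb E|X_{i^-}-x_{i^-}|-(\mu_k-\lambda_k)\Delta_{i^-}+\lambda_k\sum_{j\text{ between }i^-\text{ and }i}\Delta_j+O(\sqrt s).$$
Sum over the stages of queue $k$. The terms $\mathbb E|X_i-x_i|$ are finite by part (i), and they cancel. We obtain
$$\sum_{i:\kappa(i)=k}\Delta_i\le\rho_k\sum_j\Delta_j+O(\sqrt s).$$
Summing over $k$ gives $\delta\sum_j\Delta_j=O(\sqrt s)$. Hence $\mathbb EB_i=b_i+O(\sqrt s)$.

In the PE, queue $k$ is served at some visit, and it never falls below $L$ afterwards. By periodicity, it equals $L$ at the start of the cycle in part (i). By Wald's identity, $\mathbb EQ_k(A_i)$ equals $L$, plus $\lambda_k$ times the mean elapsed time, minus $\mu_k$ times the mean time spent serving queue $k$. The same formula, with $b_j$ in place of $\mathbb EB_j$, gives $q_{k,i}$. Thus $\mathbb EQ_k(A_i)=q_{k,i}+O(\sqrt s)$. ∎

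## 7. Conclusion

Under every stable monotone policy, the cycle of a polling system is no more variable, in m.g.f. and in variance, than the busy period initiated by one round of switchovers. This comparison gives error bounds for fluid approximations that hold at finite switchover times. It also gives explicit bounds on individual mean waiting times under limited service.

For $p>2$, our comparison holds with a constant $c_p$, and with the optimal leading term as the switchover times grow. We do not know whether $C\le_{cx}C^*$, which would give $c_p=1$ for all $p$. We have not treated time-limited service, or rules that depend on the other queues. Example 3.2 shows that the bound fails for general randomized rules.
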